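\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{Dual Competitive Learning: The Price of Moving Voronoi Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive layers cluster data by gradient descent on the quantization error. The base layer stores the prototypes as weights, while the dual layer outputs them from the transposed input matrix. Both are known to converge exponentially fast while the Voronoi sets stay fixed, and the dual layer is regarded as the faster one. This paper determines how much of this survives when the sets move. For any fixed number of prototypes, every training set and almost every initialization, the base flow reaches accuracy $\varepsilon$ in time polynomial in the number of samples $n$ and in $\log(1/\varepsilon)$. The dual flow has no such guarantee. With two prototypes it can take time $2^{\Omega(n)}$, from a whole ball of initializations, on data for which the base flow takes $O(n^6)$. Its worst case with two prototypes is $\min\{\kappa,1/\varepsilon\}$ times its slowest time constant, where $\kappa$ is the condition number of the autocorrelation matrix, up to factors polynomial in $n$ and $\log(\kappa/\varepsilon)$ and an arbitrarily small loss in the exponent. The lower bound persists for small discrete steps and perturbed data.
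\end{abstract}

\section{Convergence as a combinatorial problem}

Clustering by prototypes has a continuous side, the motion of the prototypes, and a combinatorial side, the migration of samples between Voronoi sets. The theory of gradient-based competitive learning, due to Cirrincione, Barbiero, Ciravegna and Randazzo \cite{source,topological}, describes the first. It compares the vanilla, or base, competitive layer with a dual layer trained on the transpose of the input matrix $X$. For fixed Voronoi sets, the error of the base layer decays as $e^{-t}$ and the modes of the dual layer decay as $e^{-\sigma_i^2t}$, where the $\sigma_i$ are the singular values of $X$. These laws are offered in \cite[Section 3]{source} as the reason why the dual layer converges faster in experiments. Convergence to the stationary set was later established for a regularized version with soft assignments \cite{ddcl}.

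The combinatorial side has been studied for discrete algorithms. Lloyd's method \cite{lloyd} with $k$ prototypes in dimension $d$ stops after $n^{O(kd)}$ iterations \cite{inaba}, and the constructions of Arthur and Vassilvitskii \cite{av} and Vattani \cite{vattani}, in which $k$ grows with $n$, make it superpolynomial and exponential. The Hartigan--Wong method is PLS-complete already for $k=2$ \cite{manthey}. Polynomial bounds are known for randomly perturbed data \cite{amr}. Har-Peled and Sadri \cite{hs} obtained bounds polynomial in $n$ and in the spread of the data for a variant that moves one sample at a time. These results do not cover gradient flows, and they cannot distinguish two parameterizations of the same loss.

This paper bounds the convergence time of both layers with all reassignments included. Theorem \ref{thm:upper} is an upper bound that depends neither on the dimension nor on the spread, and needs no perturbation of the data. For the dual layer it contains a power of the condition number. Theorem \ref{thm:lower}, the main result, shows that this dependence is necessary and that, for two prototypes, its exponent is exact. Together they separate the two layers exponentially, in favor of the base layer. To our knowledge, neither bound was known.

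Two ideas come from earlier work. Charging each reassignment to a decrease of the loss goes back to \cite{hs}. A chain of gadgets, each running the next one several times, is the device of \cite{vattani}, and \v{S}\'ima and Orponen \cite{sima} used a counter to obtain exponential transients in continuous-time symmetric Hopfield networks. By Theorem \ref{thm:upper}, however, no counter can slow the base flow exponentially on an open set when $k$ is fixed. The main task here is to make the dual layer stabilize one, although its preconditioner $XX^T$ is dictated by the samples being clustered.

\section{Competitive learning with moving Voronoi sets}

\subsection{Base and dual flows}

Let $X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$, possibly repeated, and let $P=(p_1,\dots,p_k)$ be the prototypes. As in \cite[Section 3]{source}, the loss is the quantization error
\[
Q(P)=\frac12\sum_{i=1}^n\min_a\|x_i-p_a\|^2 .
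\]
Its negative gradient $v=(v_1,\dots,v_k)$ is given by $v_a=\sum_{x\in V_a}(x-p_a)=n_a(\mu_a-p_a)$, where the Voronoi set $V_a$ has size $n_a$ and centroid $\mu_a$. The base layer moves $p_a$ along $v_a$. The dual layer writes $p_a=X\Omega_a$ and moves $\Omega_a$ along $X^Tv_a$. In the limit of small learning rates,
\begin{equation}\label{eq:flow}
\dot p_a=Av_a,\qquad A=I\ \text{(base)},\qquad A=XX^T\ \text{(dual)} .
\end{equation}
The averaged equations of \cite{source} divide out $n_a$, which is a constant there. It is kept here because it changes with time.

At a tie, a sample may be shared among its nearest prototypes in any proportions. A \emph{solution} is an absolutely continuous curve satisfying \eqref{eq:flow} almost everywhere with this convention. These are Filippov solutions, and they exist for all times from every initial point \cite{filippov}.

The dual flow lives in the range of $X$, which is then taken as the ambient space. Thus $A$ is positive definite. The ambient dimension is assumed to be at least $2$. Time is scaled so that the extreme eigenvalues of $A$ are $1$ and $\kappa$. The unit of time is therefore the slowest time constant of \cite{source}, and $\kappa=1$ for the base layer.

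Let $\Delta=Q(P(0))-\lim_{t\to\infty}Q(P(t))$. For $0<\varepsilon<1$, the length of the transient is the Lebesgue measure
\[
T_\varepsilon=\big|\{t\ge0:\ \|v(t)\|^2>\varepsilon\Delta\}\big| .
\]
Put $\Lambda=\ln(4n\kappa/\varepsilon)$. An exponential law corresponds to $T_\varepsilon=O(\Lambda)$.

\subsection{Reassignment theory for generic trajectories}

Write $S=\sum_av_a^TAv_a$, so that $S\ge\|v\|^2$ and $\dot Q=-S$ away from ties.

\begin{lemma}[Single reassignments]\label{lem:generic}
For almost every initial point, every solution has finitely many ties in bounded time. At each tie, one sample $x$ passes, with all its copies, from some $V_b$ to some $V_a$, and
\[
S(t+)\ge S(t-)+2\|x-p_a\|^2=S(t-)+2\|x-p_b\|^2 .
\]
\end{lemma}

The proof is in Appendix \ref{app:generic}. Fix such a solution for the rest of this section, and take $V_a$, $v$ and $S$ to be right-continuous. Between reassignments $\dot v_a=-n_aAv_a$, so $\dot S\ge-2n\kappa S$. Since $S$ only jumps upwards, integration gives
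\begin{equation}\label{eq:drop}
Q(t)-Q(t+1)\ge\frac{S(t)}{4n\kappa}.
\end{equation}

Given a time interval, join two prototypes if they exchange a sample during it, and call the connected components its \emph{blocks}. The union of the Voronoi sets of a block is constant on the interval. If $\Pi$ is the set of blocks, let $Q_\Pi$ be half the sum of the squared distances from the samples to the centroids of these unions.

\begin{lemma}[Merged Voronoi sets]\label{lem:merge}
Let $\Pi$ be the set of blocks of $(t,t']$ and let $R^2=\sup_{[t,t']}S$. Then $|Q(t)-Q_\Pi|\le32n^3R^2$.
\end{lemma}

\begin{proof}
Consider a block with at least two prototypes. At each reassignment, both prototypes involved are within $R$ of the sample, by Lemma \ref{lem:generic}. While $V_a$ is constant, $p_a$ is either stationary or within $\|v_a\|/n_a\le R$ of a fixed centroid. Hence, throughout $[t,t']$, every prototype of the block is within $3R$ of some sample.

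The paths of these prototypes, together with the segments $[p_a,p_b]$ at the reassignments, form a connected set covered by $n$ balls of radius $3R$. Its diameter is at most $6nR$. At time $t$, the centroids in the block are therefore within $6nR+2R\le8nR$ of each other, and of the centroid of their union. Denote by $\bar\mu_a$ the centroid of the union containing $V_a$. Summing over nonempty Voronoi sets,
\[
Q(t)-Q_\Pi=\frac12\sum_an_a\|p_a-\mu_a\|^2-\frac12\sum_an_a\|\mu_a-\bar\mu_a\|^2 .
\]
The first term lies in $[0,R^2/2]$ and the second in $[0,32n^3R^2]$.
\end{proof}

\subsection{The length of the transient}

\begin{theorem}[Generic convergence]\label{thm:upper}
There is an absolute constant $C$ such that, for every training set and almost every initial point, every solution of \eqref{eq:flow} satisfies
\[
T_\varepsilon\le\min\big\{1/\varepsilon,\ 2\Lambda\,(Cn^4\kappa\Lambda)^{k-1}\big\}.
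\]
\end{theorem}

\begin{proof}
Assume $\Delta>0$, since otherwise $v=0$. The first bound follows from $\Delta=\int S\ge\varepsilon\Delta T_\varepsilon$.

Let $E=\{t:\|v(t)\|^2>\varepsilon\Delta\}$. The \emph{rank} of a bounded interval $I=[\alpha,\beta)$ is $k$ minus the number of blocks of its interior. Let $\Theta_r$ be the supremum of $|E\cap I|$ over intervals of rank at most $r$. Then $T_\varepsilon=\Theta_{k-1}$. Without reassignments, $\|v\|^2$ decays at rate at least $2$, and it never exceeds $4n\kappa\Delta$ by \eqref{eq:drop}. Thus $\Theta_0\le\Lambda/2$.

Let $I$ have rank $r\ge1$ and blocks $\Pi$. Set $t_1=\inf(E\cap I)$. Given $t_i$, let $t_i'\in I$ be the first time for which $(t_i,t_i']$ has blocks $\Pi$, and set $t_{i+1}=\inf(E\cap I\cap[t_i'+1,\infty))$. Stop when one of these times does not exist, and let $J$ be the number of completed pairs. Then $E\cap I$ is covered by $J$ unit intervals and at most $J+1$ intervals of rank less than $r$.

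Put $f_i=Q(t_i)-Q_\Pi$ and $\Gamma=128n^4\kappa$. By right-continuity, $S(t_i)\ge\varepsilon\Delta$. Lemma \ref{lem:merge} and \eqref{eq:drop} give, for $i\le J$,
\[
\Delta\ge Q(t_i)-Q(t_i'+1)\ge\frac{\sup_{[t_i,t_i']}S}{4n\kappa}\ge\frac{\max\{|f_i|,\varepsilon\Delta\}}{\Gamma}.
\]
So $|f_i|\le\Gamma\Delta$, and consecutive terms decrease by at least $\max\{|f_i|,\varepsilon\Delta\}/\Gamma$. At most $2\Gamma+1$ terms lie in $[-\varepsilon\Delta,\varepsilon\Delta]$, and at most $\Gamma+1$ lie in any interval $[u,2u]$ or $[-2u,-u]$ with $u>0$. Hence $J+2\le Cn^4\kappa\Lambda$. It follows that $\Theta_r+1\le Cn^4\kappa\Lambda\,(\Theta_{r-1}+1)$, which gives the second bound.
\end{proof}

For the base layer and fixed $k$, the transient is thus polynomial in $n$ and $\log(1/\varepsilon)$. The dual layer pays a further power of $\kappa$, even though time is already measured by its slowest mode. Section \ref{sec:lower} shows that this price is real.

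\section{Worst-case analysis of the dual layer}\label{sec:lower}

The construction has two prototypes. The coordinates of their difference form a counter, and their midpoint has to stay near the origin. The counter is analyzed first, with enough tolerance for errors to absorb the motion of the midpoint.

\subsection{A counter made of thresholds}

Fix integers $M,L\ge1$ and set
\begin{gather*}
H=90M+20,\quad d=L+2,\quad N=2dH+6ML,\quad n=2N,\quad \theta=\frac1{100H},\\
\delta_0^2=H\big(d-\tfrac14\big),\qquad \delta_j=n^{-3}\theta^{(j-1)/2}\quad(1\le j\le L+1),\\
\lambda_0=\lambda_{L+1}=1,\qquad \lambda_j=\frac{\delta_0^2}{n^2\delta_j^2}\quad(1\le j\le L),\qquad \kappa=\lambda_L,\qquad \xi=n^{-5}\kappa^{-2}.
\end{gather*}
Numerical estimates below use $n\ge4dH\ge12H\ge1320$. Note that $1\le\lambda_j\le\kappa$, and that $\theta\lambda_{j+1}\le\lambda_j$ for $1\le j\le L$.

The counter has variables $y_0,\dots,y_{L+1}$. The variable $y_0$ is a bias close to $1$. The others are called \emph{levels}, and the last level is the \emph{clock}. Their amplitudes are $H_j=H$ for $1\le j\le L$ and $H_{L+1}=20$. Each level $j\le L$ has \emph{switches} $i=1,\dots,6M$. With the parameters of Table \ref{tab:switch}, put $c_{j,i}=30b_i+\theta\beta_i\gamma_{j,i}$, so that $|c_{j,i}|\le30H$, and define the scores
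\[
g_{j,i}=30y_j+\theta\beta_iy_{j+1}-c_{j,i}y_0 .
\]

\begin{table}[ht]
\centering
\caption{Parameters of switch $i$. The thresholds $b_i$ increase by at least $20$ at each step, from $-H+30$ to $H-30$.}\label{tab:switch}
\smallskip
\begin{tabular}{lrrrrrr}
\toprule
$i \bmod 6$ & 1&2&3&4&5&0\\
\midrule
$b_i-30(i-3M)$ & $-20$&$-15$&$-10$&$-20$&$-15$&$-10$\\
$\beta_i$ & $1$&$40$&$1$&$-1$&$-40$&$-1$\\
$\gamma_{j,i}/(H_{j+1}-1)$ & $-1$&$0$&$1$&$1$&$0$&$-1$\\
$-21+\beta_1+\dots+\beta_i$ & $-20$&$20$&$21$&$20$&$-20$&$-21$\\
\bottomrule
\end{tabular}
\end{table}

A switch has value $u_{j,i}=1$ if $g_{j,i}>\xi$ and $u_{j,i}=0$ if $g_{j,i}<-\xi$. In its \emph{band} $|g_{j,i}|\le\xi$, any measurable choice in $[0,1]$ is allowed. The \emph{state} of level $j$ is $s_j=\sum_iu_{j,i}$. The \emph{drives} and the \emph{targets} are
\[
D_1=20,\quad D_{j+1}=-21+\sum_i\beta_iu_{j,i},\qquad
\hat y_j=30(s_j-3M)+D_j\quad(1\le j\le L),\quad \hat y_{L+1}=D_{L+1}.
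\]
A \emph{run} is an absolutely continuous solution of
\begin{equation}\label{eq:counter}
\dot y_j=\lambda_j(\hat y_j+r_j-y_j),\qquad |r_j|\le\xi,\qquad|\hat y_0-1|\le n^{-4},
\end{equation}
that starts within $\xi$, in each coordinate, of $y^*=(1,-H_1,\dots,-H_{L+1})$. The functions $r_j$ and $\hat y_0$ are otherwise arbitrary.

Let $\mathcal B$ be the box $|y_0-1|\le3n^{-4}$, $|y_j|\le H_j+2$. In $\mathcal B$,
\begin{equation}\label{eq:score}
g_{j,i}=30(y_j-b_i)+\theta\beta_i(y_{j+1}-\gamma_{j,i})+\chi,\qquad|\chi|,|\dot\chi|\le\theta/100,
\end{equation}
where $\chi=c_{j,i}(1-y_0)$. In particular $|g_{j,i}-30(y_j-b_i)|\le0.9$. So the values of the switches of a level are a string of ones, then at most one switch in its band, then zeros. By the last row of the table, $|D_j|\le21$ and $|\hat y_j|\le H_j+1$. A run therefore satisfies $|y_j|\le H_j+1+\xi$ and $|y_0-1|\le2n^{-4}$, and never reaches the boundary of $\mathcal B$. Moreover,
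\begin{equation}\label{eq:sign}
D_j=\pm20\quad\Longrightarrow\quad\pm(\hat y_j+r_j-y_j)\ge-2 .
\end{equation}
For the upper sign, this is clear for the clock and when $s_j=6M$. Otherwise, with $s=\lfloor s_j\rfloor$, it follows from $y_j\le b_{s+1}+1/30$ and $b_{s+1}\le\hat y_j$. The lower sign is symmetric.

\subsection{Dynamics of the counter}

Level $j$ \emph{rests low} if $y_\ell\le-H_\ell+2$ for all $\ell\ge j$. It \emph{rests high} if $y_j\ge H_j-2$ and the next level, if any, rests low. A resting level has state $0$ or $6M$, so all deeper drives equal $-21$. By \eqref{eq:counter}, resting low persists while $D_j\le-20$, and resting high persists while $D_j\ge20$.

An \emph{upward sweep} of level $j$ starts with $y_j\le-H_j+3$, $D_j=20$ and the next level, if any, resting low. It ends when $y_j$ first reaches $H_j-2$. A \emph{downward sweep} is defined by changing the signs of $y_j$ and $D_j$.

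\begin{lemma}[Nested sweeps]\label{lem:sweep}
Follow a sweep of level $j$ for as long as $D_j$ keeps its initial value.
\begin{enumerate}
\item[(a)] The sweep cannot last forever, and level $j$ rests when it ends. A sweep of the clock takes time at least $2$.
\item[(b)] If $j\le L$, the switches of level $j$ cross their bands once each, in order. A sweep of level $j+1$ starts at the end of each of the $2M$ crossings with $i\equiv2\pmod 3$, and ends before the next crossing. Outside these sweeps, no deeper switch is in its band.
\item[(c)] A crossing lasts at most $4\xi/\theta$. During it the score is monotone and $|\dot g_{j,i}|\ge900\lambda_j\min\{u_{j,i},1-u_{j,i}\}$.
\item[(d)] At every time of the sweep, $|\hat y_\ell-y_\ell|\ge\theta/100$ for some $\ell\ge j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The substitution $y_j\mapsto-y_j$, $D_j\mapsto-D_j$, $i\mapsto6M+1-i$, $u\mapsto1-u$ negates the scores of level $j$ and preserves $D_{j+1}$. So it suffices to treat upward sweeps.

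The proof is by downward induction on $j$. The clock moves from at most $-17$ to $18$ with target $20$. This takes a finite time, at least $\ln\frac{37+\xi}{2+\xi}>2$, and (d) is clear.

Let $j\le L$, call level $j+1$ the \emph{child}, and put $H'=H_{j+1}$. Stage $s$ starts when switch $s$ leaves its band, and stage $0$ starts with the sweep. Put $Y=30(s-3M)+20$, the target in state $s$. We show by induction on $s$ that, at the start of stage $s$, we have $y_j\le Y-29$ and the child
\begin{itemize}
\item rests low if $s\equiv0,1\pmod6$, and rests high if $s\equiv3,4\pmod 6$;
\item starts an upward sweep if $s\equiv2\pmod6$, and a downward sweep if $s\equiv5\pmod 6$.
\end{itemize}
This holds for $s=0$. By the table, the drive of the child in state $s$ maintains the stated rest or sweep. Differentiating \eqref{eq:score} gives
\begin{equation}\label{eq:dg}
\dot g_{j,i}=30\lambda_j(\hat y_j+r_j-y_j)+\theta\lambda_{j+1}\beta_i(\hat y_{j+1}+r_{j+1}-y_{j+1})+\dot\chi .
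\end{equation}

\emph{Step 1: switch $s\ge1$ does not return to its band.} Suppose the state is $s$ and $\xi<g_{j,s}\le2\xi$. Since $b_s\le Y-30$, the first term of \eqref{eq:dg} is at least $870\lambda_j$. The second is at least $-121\lambda_j$. For $s\equiv2\pmod3$ this follows from \eqref{eq:sign}, because $\beta_s$ has the sign of $D_{j+1}$. In the other cases the child rests within $3$ of its target. So $\dot g_{j,s}>0$, and the state remains $s$ until switch $s+1$ enters its band. Until then $y_j\le Y+\xi$.

\emph{Step 2: switch $i=s+1\le6M$ reaches its band.} If $s\not\equiv2\pmod3$, this follows from $Y\ge b_i+5$. If $s\equiv2\pmod3$, then $Y=b_i$, $\beta_i=\pm1$ and $D_{j+1}=20\beta_i$. In this case
\begin{equation}\label{eq:wait}
g_{j,i}=\theta-\alpha-\alpha'+\chi,\qquad\alpha=30(Y-y_j),\quad\alpha'=\theta(H'-\beta_iy_{j+1}).
\end{equation}
Until the band is reached, $\alpha\ge-30\xi$ and $\alpha'\ge-\theta\xi$. Reaching it forces $\alpha'<2\theta$, so the child has already finished its sweep and rests. If the band were never reached, the child would finish by (a). Then $\limsup(\alpha+\alpha')\le31\xi$, and $g_{j,i}$ would become positive, a contradiction.

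\emph{Step 3: the band is crossed.} Consider the time window of length $4\xi/\theta$ after entry. Speeds are at most $3H\kappa$, so each level moves by at most $\eta-\xi$, where
\[
\eta=\xi+1200H^2\kappa\xi,\qquad\kappa\eta\le\theta/1000 .
\]
The deeper levels were resting at entry, so their switches stay outside their bands. Let $G$ be the right side of \eqref{eq:dg} with $\hat y_j,\hat y_{j+1}$ evaluated at $u_{j,i}=0$. The actual value of $u_{j,i}$ adds $30u_{j,i}$ and $\beta_iu_{j,i}$ to these targets, so
\[
\dot g_{j,i}\ge G+900\lambda_ju_{j,i}.
\]
Suppose $|g_{j,i}|\le2\xi$. If $s\not\equiv2\pmod3$, then $G\ge(148-121)\lambda_j-\theta/100$. If $s\equiv2\pmod3$, then $\alpha\ge-30\eta$, $\alpha'\ge-\eta$ and $\alpha+\alpha'\ge0.98\theta$. Since the rates lie in $[1,\kappa]$,
\[
G\ge\lambda_j\alpha+\lambda_{j+1}\alpha'-31\kappa\xi-\theta/100\ge0.97\theta-62\kappa\eta .
\]
In both cases $G\ge\theta/2$. The band is thus crossed within the window, which proves (c).

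At the exit $y_j\le b_i+1/30\le(Y+30)-29$. If $|\beta_i|=1$, the drive of the child has stayed in $[20,21]$ or in $[-21,-20]$, and the child still rests. If $|\beta_i|=40$, the child has moved by less than $1$, its drive has changed sign, and the next level, if any, still rests low. So the child starts a sweep. This completes the induction on $s$. In stage $6M$ the child rests low and $y_j$ rises to $H-2$, which proves (a) and (b).

For (d), in a stage with $s\not\equiv2\pmod3$ we have $\hat y_j-y_j\ge2$. In the other stages, (d) holds by induction while the child sweeps. Afterwards $\hat y_j-y_j\ge\alpha/30$ and $\beta_i(\hat y_{j+1}-y_{j+1})\ge\alpha'/\theta$. Since $g_{j,i}\le\xi$, one of $\alpha,\alpha'$ is at least $0.49\theta$ by \eqref{eq:wait}.
\end{proof}

Every run consists of one upward sweep of level $1$, followed by permanent rest. That sweep contains $(2M)^L$ sweeps of the clock, so it lasts at least $2(2M)^L$.

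\subsection{The counter as a training set}

Let $e_0,\dots,e_{L+1}$ be the standard basis of $\mathbb R^d$, and identify $y$ with $q=\sum_j\delta_jy_je_j$. Switch $(j,i)$ is represented by the vector
\[
x_{j,i}=\tfrac12\big(30\delta_je_j+\beta_i\delta_{j+1}e_{j+1}-c_{j,i}\delta_j^2\delta_0^{-1}e_0\big),
\qquad\text{so that}\qquad x_{j,i}\cdot q=\tfrac12\delta_j^2g_{j,i}.
\]
Put $o=20\delta_1e_1-21\sum_{j\ge2}\delta_je_j$. In $\mathcal B$ we have $|q_j|\le\bar q_j$, where $\bar q_0=1.01\delta_0$ and $\bar q_j=(H+2)\delta_j$ for $j\ge1$. Since $\lambda_j\delta_j^2\le\delta_0^2/n^2$ for $j\ge1$,
\begin{equation}\label{eq:budget}
\sum_{j\ge1}\lambda_j\bar q_j^2\le\frac{\delta_0^2}{8d},\qquad\sum_{j\ge0}\lambda_j\bar q_j^2\le2\delta_0^2\le N .
\end{equation}
Further samples are needed to create the rates $\lambda_j$. Some are very far from the origin, yet none may change its Voronoi set. Appendix \ref{app:data} deduces their existence from \eqref{eq:budget}.

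\begin{lemma}[Anchors]\label{lem:anchor}
There are $2dH$ vectors, called anchors, with sum $\delta_0e_0+o$, such that every anchor $x$ satisfies $x\cdot q\ge1/20$ on $\mathcal B$. Moreover, the matrix $X$ whose $n$ columns are the anchors, the vectors $x_{j,i}$ and the negatives of all these satisfies $XX^T=\operatorname{diag}(\lambda_0,\dots,\lambda_{L+1})$.
\end{lemma}

\subsection{Stability of the dual flow}

Take this $X$, $k=2$ and $A=XX^T$. Write $p_1=m+q/N$ and $p_2=m-q/N$. Give each sample a label $\sigma_x\in[-1,1]$, meaning that a fraction $(1+\sigma_x)/2$ of it belongs to $V_1$. Put
\[
\delta_*=\delta_{L+1},\qquad\rho=\frac{\xi\delta_*^2}{8n^26^d}.
\]
An \emph{approximate solution} satisfies $\dot p_a=A(v_a+\omega_a)$ with $\|\omega_a\|\le\rho$, where $v$ is computed from labels such that $\sigma_x=\operatorname{sgn}((x-m)\cdot q)$ whenever $|(x-m)\cdot q|>\rho$. Every solution is an approximate solution. Let $P^*$ be the point $m=0$, $y=y^*$, and consider an approximate solution that starts within $\rho$ of $P^*$.

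Put $z=\frac12\sum_x\sigma_xx$ and $\nu=\frac12\sum_x\sigma_x$, with sums over all samples. The data are centered, so
\[
v_1=z-(N+\nu)p_1,\qquad v_2=-z-(N-\nu)p_2 .
\]
In this subsection time is multiplied by $N$. Then, for some $\|\omega\|,\|\omega'\|\le\rho$,
\begin{equation}\label{eq:qm}
\dot q=A(z-q-\nu m+\omega),\qquad\dot m=A(-m-\nu q/N^2+\omega').
\end{equation}

For $x=x_{j,i}$, set $u_{j,i}=\frac12+\frac14(\sigma_x-\sigma_{-x})$. The pair $\pm x$ contributes $(2u_{j,i}-1)x$ to $z$, and at most $2\min\{u_{j,i},1-u_{j,i}\}$ to $|\nu|$. Any pair with $|x\cdot q|>|m\cdot q|+\rho$ has $\sigma_x=-\sigma_{-x}=\operatorname{sgn}(x\cdot q)$, and contributes nothing to $\nu$. Measure the displacement of the midpoint by
\[
W=\sum_j\bar q_j\max\{|m_j|-\rho,0\}.
\]
Then $W(0)=0$, and $|m\cdot q|+\rho\le W+n\rho$ in $\mathcal B$.

When $m\ne0$, the samples $x$ and $-x$ can change sides at different times, and the imbalance in between pushes $m$ further. The next lemma shows that, in the dual flow, the first reassignment triggers the second so quickly that this feedback stays small.

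\begin{lemma}[Stable midpoint]\label{lem:stable}
For all times $W\le6^dn\rho$, and $y$ is a run of the counter with $\hat y_j=z_j/\delta_j$.
\end{lemma}

\begin{proof}
Work up to the first time at which $W=2\cdot6^dn\rho$ or $y$ reaches the boundary of $\mathcal B$. Until then, $W+n\rho\le\xi\delta_*^2/(2n)$. Hence the anchors have label $1$, their negatives have label $-1$, and each $u_{j,i}$ has the prescribed value outside its band. Thus
\[
z=\delta_0e_0+o+\sum_{j,i}(2u_{j,i}-1)x_{j,i}.
\]
Since $\sum_i\beta_i=0$, the numbers $z_j/\delta_j$ with $j\ge1$ are the targets of the counter. Also $|z_0/\delta_0-1|\le15HNn^{-6}\le n^{-4}$. The errors $r_j=(\omega_j-\nu m_j)/\delta_j$ in \eqref{eq:qm} are controlled by
\begin{equation}\label{eq:err}
(\rho+N|m_j|)/\delta_j\le n(W+n\rho)/\delta_*^2\le\xi .
\end{equation}
So $y$ is the initial part of a run. It does not reach the boundary of $\mathcal B$, and Lemma \ref{lem:sweep} applies. It remains to prove that $W\le6^dn\rho$ on this interval.

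\emph{Number of crossings.} Consider a time interval of length $\tau$, in which $h_j$ sweeps of level $j$ start. Lemma \ref{lem:sweep} gives $h_{L+1}\le1+\tau/2$ and $h_j\le1+h_{j+1}/2$. Summing, $\sum_{j\ge2}h_j\le\tau+2L+2$. Every third crossing of level $j$ starts a sweep of level $j+1$, so at most $3h_{j+1}+3$ crossings of level $j$ meet the interval. The total is at most $3\tau+9d$.

\emph{Effect of one crossing.} By \eqref{eq:qm} and \eqref{eq:budget},
\[
\dot W\le-W+8|\nu|\delta_0^2/n^2 .
\]
Outside crossings $\nu=0$. During the crossing of $x=x_{j,i}$ no other switch is in its band. By Lemma \ref{lem:sweep}(c), $x\cdot q$ is monotone and
\begin{equation}\label{eq:key}
\Big|\frac{d}{dt}(x\cdot q)\Big|\ge225\lambda_j\delta_j^2|\nu|=225|\nu|\delta_0^2/n^2 .
\end{equation}

Suppose $W(t)>n\rho$, and let $t_0<t$ be the last time with $W(t_0)=n\rho$. On $[t_0,t]$, $\nu\ne0$ requires $|x\cdot q|\le2W$. Let $\overline W$ be the maximum of $W$ on the part of one crossing that lies in $[t_0,t]$. On that part, $x\cdot q$ travels at most $4\overline W$ while $\nu\neq0$. So $\overline W$ exceeds the starting value of $W$ by at most $\frac8{225}\cdot4\overline W\le\overline W/7$.

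Hence $e^tW$ is multiplied by at most $\frac76e^{4\xi/\theta}\le1.2$ in each crossing, and does not increase otherwise. With $\tau=t-t_0$,
\[
W(t)\le e^{-\tau}\,1.2^{\,3\tau+9d}\,n\rho\le6^dn\rho .\qedhere
\]
\end{proof}

\subsection{The exact worst-case exponent}

In the original time, the sweep of level $1$ lasts at least $2(2M)^L/N$. During it, Lemma \ref{lem:sweep}(d) and \eqref{eq:err} give
\[
\|v\|\ge\tfrac12\|v_1-v_2\|=\|z-q-\nu m\|\ge\theta\delta_*/200,
\qquad\text{hence}\qquad\|v\|^2\ge100\,n^{-11}\theta^L .
\]
For an exact solution,
\[
Q-\tfrac12\sum_x\|x\|^2=N\|m\|^2+\big(\|q\|^2-2(z-\nu m)\cdot q\big)/N .
\]
Both $q$ and $z-\nu m$ correspond to points of $\mathcal B$, so their norms are at most $\sqrt N$ by \eqref{eq:budget}. Also $N\|m\|^2\le1$. The right side therefore stays in $[-1,4]$, and $\Delta\le5$.

Given $0<\zeta<1$, choose $M$ with $\ln(2M)>(1-\zeta)\ln(100H)$. This is possible because $H$ is linear in $M$. For large $K$, take the largest $L$ with $n^{11}\theta^{-L}\le K$. Then $n=\Theta_\zeta(\log K)$ and $\theta^{-L}=K^{1-o(1)}$, so
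\[
2(2M)^L/N\ge K^{1-\zeta},\qquad\kappa\le n^5\theta^{-L}\le K,\qquad\rho\ge n^{-24}\theta^{4L}\ge K^{-4}.
\]
These estimates complete the proof of the main result.

\begin{theorem}[Slow dual flow]\label{thm:lower}
Let $0<\zeta<1$. For every sufficiently large $K$ there is a centered training set with $d\le n=\Theta_\zeta(\log K)$, such that $XX^T$ has smallest eigenvalue $1$ and largest eigenvalue at most $K$, and there is a ball $U\subset(\mathbb R^d)^2$ of radius $K^{-4}$, with the following property. Every solution of the dual flow with two prototypes that starts in $U$ has $\Delta\le5$ and
\[
\|v(t)\|^2\ge100/K\qquad\text{for almost all }t\le K^{1-\zeta}.
\]
In particular, $T_{1/K}\ge K^{1-\zeta}$.
\end{theorem}

Since $X$ has full row rank, $U$ corresponds to a nonempty open set of dual weights.

\begin{corollary}[Optimal exponent]
Let $k=2$ and $K=\min\{\kappa,1/\varepsilon\}$. On all data with condition number at most $\kappa$, the dual flow has $T_\varepsilon=O(n^4\Lambda^2K)$ for almost every initialization. For every $\zeta\in(0,1)$ and large $K$, some such data with $n=O_\zeta(\log K)$ give $T_\varepsilon\ge K^{1-\zeta}$ on an open set of initializations.
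\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower}, noting that $T_\varepsilon\ge T_{1/K}$.
\end{proof}

The bound $1/\varepsilon$ holds for the gradient flow of any loss that is bounded below. Without control of $\kappa$, the dual layer admits no better exponent.

\begin{corollary}[Exponential separation]
For infinitely many $n$ there are a training set with $XX^T\succeq I$, a ball $U$ of pairs of prototypes and a number $K=2^{\Theta(n)}$ with the following property. From almost every point of $U$, the base flow reaches $\|v\|^2\le1/K$ in time $O(n^6)$, while the dual flow needs time $2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
Take $\zeta=1/2$ in Theorem \ref{thm:lower}. For the base flow, $\Delta\le Q(P(0))\le\operatorname{tr}(XX^T)+n\|p_1\|^2\le2dK$. Apply Theorem \ref{thm:upper} with $\kappa=1$ and $\varepsilon=1/(2dK^2)$, for which $\Lambda=O(n)$.
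\end{proof}

Because $XX^T\succeq I$, the analysis with fixed Voronoi sets predicts on these data that the dual layer is at least as fast as the base layer in every direction.

\begin{corollary}[Discrete epochs and perturbed data]
There is an absolute constant $C'$ with the following property. Perturb the matrix $X$ of Theorem \ref{thm:lower} by at most $K^{-C'}$ in norm, and train the dual layer from $U$ by gradient descent with learning rate $h\le K^{-C'}$. Then the squared norm of the gradient with respect to the prototypes exceeds $1/K$ for the first $\lfloor K^{1-\zeta}/h\rfloor$ epochs.
\end{corollary}

\begin{proof}
Interpolate the epochs linearly, giving time $h$ to each. While $\|P\|\le1$, the speed is $K^{O(1)}$. For fixed labels, $v$, $XX^Tv$ and the quantities $(x-m)\cdot q$ are Lipschitz in $(P,X)$ with constants $K^{O(1)}$. So, for large $C'$, the interpolation is an approximate solution for the unperturbed data, and the gradient at each epoch is within $\rho$ of the corresponding $v$. Lemma \ref{lem:stable} keeps $\|P\|<1/2$, so this remains true for all times. The lower bound on $\|v\|$ was proved for all approximate solutions.
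\end{proof}

The construction also shows where the two layers differ. If every $\lambda_j$ is replaced by $1$, the proofs of Lemmas \ref{lem:sweep} and \ref{lem:anchor} are unchanged. The base flow then has a slow solution with $m=0$ and $\sigma_{-x}=-\sigma_x$, so the exceptional null set in Theorem \ref{thm:upper} cannot be removed. Only the equality in \eqref{eq:key} is lost. The large singular values, which accelerate the dual flow inside each Voronoi configuration, are what makes the slow trajectory stable.

\section{Conclusion}

The exponential laws of competitive layers extend to moving Voronoi sets in very different ways. For a fixed number of prototypes, the base flow keeps a polynomial convergence time from almost every initialization. The dual flow loses a power of the condition number, and for two prototypes the exponent is exactly one. Its observed speed therefore cannot be turned into a guarantee for all data and generic initializations.

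The lower bound is a worst-case statement. Gaussian initial weights fall in the slow set with positive probability, but that probability is not shown to be large. Future work may determine whether the power $\kappa^{k-1}$ is necessary for $k\ge3$, and whether the bound for the base layer must grow exponentially with $k$.

\appendix
\section{Appendix}

\subsection{Generic trajectories}\label{app:generic}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Let $A$ act on each prototype separately. For a sample $x$ and $a\ne b$, consider the tie polynomial
\[
g=\tfrac12\big(\|x-p_b\|^2-\|x-p_a\|^2\big).
\]
It is a translated quadratic form of rank $2d\ge4$, hence irreducible. Distinct choices of the point $x$ and the pair $\{a,b\}$ give nonproportional polynomials. For an assignment $\pi$ of samples to prototypes, let $v^\pi(P)$ be the corresponding affine field. Let $Z\subset\mathbb R^{kd}$ be the union of the following finitely many sets:
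\begin{itemize}
\item the common zeros of two nonproportional tie polynomials;
\item the zeros of $\nabla g$;
\item the common zeros of $g$ and $\langle\nabla g,Av^\pi\rangle$, whenever $g$ does not divide the latter.
\end{itemize}
Each is an algebraic set of dimension at most $kd-2$.

\emph{Almost every initial point avoids $Z$.} The function $\frac n2\|P\|^2-Q(P)$ is a sum of maxima of convex quadratics, and $nP+v$ is a subgradient of it. So any two solutions satisfy $\langle v-v',P-P'\rangle\ge-n\|P-P'\|^2$. Consequently
\[
\frac d{dt}\|P-P'\|_{A^{-1}}^2\ge-2n\kappa\|P-P'\|_{A^{-1}}^2 .
\]
For bounded initial points and bounded times, speeds are bounded as well. Over all such solutions, the map $(t,P(t))\mapsto P(0)$ is therefore well defined and Lipschitz. Hence the initial points from which some solution meets $Z$ have Hausdorff dimension at most $kd-1$. Discard them, together with the null set of initial points that have a tie.

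\emph{Each tie is a transversal crossing.} Follow a solution from a time without ties to the next tie. Up to sign, exactly one tie polynomial $g$ vanishes there. Choose the sign so that $x\in V_b$ and $g<0$ just before, and let $v^-$ be the field used before the tie. If $g$ divided $\langle\nabla g,Av^-\rangle$, it would satisfy a homogeneous linear differential equation and could not reach zero. As $Z$ is avoided, $\langle\nabla g,Av^-\rangle>0$ at the tie.

The gradient $\nabla g$ has components $x-p_a$ and $-(x-p_b)$. If $x$ has $c\ge1$ copies, the admissible fields nearby are among $v^-+u\nabla g$ with $0\le u\le c$. All of them increase $g$, so the solution crosses at once and continues with $v^+=v^-+c\nabla g$. Then
\[
S(t+)-S(t-)=2c\langle\nabla g,Av^-\rangle+c^2\langle\nabla g,A\nabla g\rangle\ge\|\nabla g\|^2=2\|x-p_a\|^2 .
\]

\emph{Ties do not accumulate.} Suppose they first accumulate at a finite time $t^*$. Since $P(t^*)\notin Z$, all late ties concern the same $g$, and their directions alternate. In the limit, $\langle\nabla g,Av^-\rangle\ge0\ge\langle\nabla g,Av^+\rangle$. This forces $\nabla g=0$ at $P(t^*)$, a contradiction.
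\end{proof}

\subsection{Construction of the anchors}\label{app:data}

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
Let $A=\operatorname{diag}(\lambda_j)$, $\bar x=(\delta_0e_0+o)/(2dH)$ and
\[
B=A-4dH\,\bar x\bar x^T-2\sum_{j,i}x_{j,i}x_{j,i}^T .
\]
Since $\|o\|\le22n^{-3}$, $\|x_{j,i}\|\le36n^{-3}$ and $\delta_0^2/(dH)=1-\frac1{4d}$,
\[
B=A-\big(1-\tfrac1{4d}\big)e_0e_0^T-F,\qquad\|F\|\le n^{-2}\le\frac1{100d}.
\]
As $A\succeq I$, the matrix $B$ is positive definite. Let $f_1,\dots,f_d$ be the columns of $(B/(4H))^{1/2}$. The anchors are the vectors $\bar x\pm f_\ell$, each repeated $H$ times. Their sum is $\delta_0e_0+o$, and
\[
XX^T=4dH\,\bar x\bar x^T+4H\sum_\ell f_\ell f_\ell^T+2\sum_{j,i}x_{j,i}x_{j,i}^T=A .
\]
On $\mathcal B$, \eqref{eq:budget} gives
\[
q^TBq\le\frac{\bar q_0^2}{4d}+\frac{\delta_0^2}{8d}+\frac{2\delta_0^2}{100d}\le\frac{\delta_0^2}{2d},
\qquad\text{so}\qquad(f_\ell\cdot q)^2\le\frac{q^TBq}{4H}\le\frac18 .
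\]
On the other hand, $d\ge3$ gives $\delta_0^2/(2dH)\ge11/24$, so $\bar x\cdot q=(\delta_0^2y_0+o\cdot q)/(2dH)\ge0.45$. Therefore $(\bar x\pm f_\ell)\cdot q\ge0.45-8^{-1/2}>1/20$.
\end{proof}

\end{document}
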